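# Θ(log k) Rounds of Ordinary Flow for Submodular Cliques of Order k

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generic Cuts algorithm minimizes 2 label energies with submodular clique potentials by sending flow through gadgets. A gadget cannot in general be replaced by an ordinary graph. We ask how many ordinary graphs are needed if they may be used one after another. In a *round*, every clique is represented by a graph whose cut function lies below its residual potential, and an ordinary flow is sent. We show that when cliques have order at most $k$, every feasible flow can be built in $O(\log k)$ rounds, whatever the costs and the number of pixels. The graphs depend on the flow to be built. The bound is optimal in the worst case, even for a single gadget. It follows that every feasible flow is reached by $O(N\log k)$ feasible augmentations along paths and cycles, where $N$ is the sum of the clique orders. It also follows that any two bases of a submodular function on $k$ elements are joined by $O(k\log k)$ elementary exchanges, in place of the classical $k^2/4$. The main tool is a new inequality for the Lovász extension.

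**Key words:** Higher Order MRF-MAP, Submodular Flow, Flow Decomposition, Lovász Extension

## 1 Introduction

Arora, Banerjee, Kalra and Maheshwari [1] solve 2 label MRF-MAP problems with submodular clique potentials by computing a max flow. Each clique of order $k$ becomes a gadget whose conjugate edges share $2^k$ capacity constraints. These flows are submodular flows, as described by Kolmogorov [2].

An ordinary flow splits into at most as many paths and cycles as there are edges, and these can be sent in any order [3]. In a gadget the order matters, because flow sent between one pair of pixels can open a route between another pair. It is natural to ask how deep this dependence goes. Into how many stages must a flow be divided so that every gadget behaves like an ordinary graph within each stage? We call such a stage a round. Earlier work leaves the following picture.

- Some submodular potentials of order 4 are not graph cut functions, even with auxiliary nodes [4].
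- A normalized submodular potential is approximated by a directed cut function within a factor $k^2/4$, which is tight without auxiliary nodes [5]. Together with convexity, this gives $O(k^2)$ rounds. Axiotis et al. [6] base an algorithm on repeated graph approximation of the residual potentials. The number of its max flow calls is bounded polynomially in $k$ and also depends on the size of the costs.
- Ordinary flow decomposition survives in polymatroidal networks [7] and for polymatroidal cut functions [8]. Both rely on monotone capacity functions, which a general gadget does not have.
- For a single gadget, the classical bound on the number of pushes between two feasible states is $\lfloor k^2/4\rfloor$ [9, Sect. 3].

**Contribution:** We show that the worst case number of rounds is $\Theta(\log k)$. The upper bound (Theorem 1) holds in every flow graph with submodular potentials, and uses graphs with at most $5|c|$ arcs per clique $c$ and no auxiliary nodes. The lower bound (Theorem 2) holds even if auxiliary nodes are allowed and only a small fraction of the max flow value is required. It therefore limits every method that augments flow in graphs lying below the residual potentials. Corollary 1 gives the bounds on augmentations and exchanges.

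The upper bound is a structure theorem. Its graphs are computed from the target flow, so it does not by itself give a faster way of finding a max flow.

Section 2 develops the primal dual structure of a round and proves the upper bound. Section 3 contains the lower bound and discusses the results.

## 2 Primal Dual Schema for a Round

Every clique $c$ has order at most $k$, where $k\ge2$, and we put $N=\sum_c|c|$. For $S\subseteq c$, let $W_c(S)$ be the cost of giving label $a$ to exactly the pixels of $S$. As in [1], we take $W_c$ to be submodular and reparametrized so that $W_c\ge0$ and $W_c(\emptyset)=W_c(c)=0$. We call such a function a *potential*. Every pixel $p$ has at most one terminal edge, $s\to p$ or $p\to t$.

Let $x_c(p)$ be the effective flow that the gadget of $c$ delivers to $p$ (the variable $V_{c,p,a}$ of [1]), and write $x_c(S)=\sum_{p\in S}x_c(p)$. The dual feasibility constraints say that $x_c$ lies in the base polytope

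$$B(W_c)=\{b\in\mathbb R^c:\ b(S)\le W_c(S)\text{ for all }S\subseteq c,\ \ b(c)=0\}.$$

A family $x=(x_c)$ is a *feasible flow* if, in addition, the terminal edges can restore conservation at every pixel within their capacities. Feasible flows form a convex set containing $0$. The slack $W_c-x_c$ is again a potential, the *residual potential*. Pushing $\delta$ along the path fragment from $p$ to $q$ in the gadget adds $\delta(\chi_q-\chi_p)$ to $x_c$, where $\chi$ denotes an indicator vector.

We use the Lovász extension of a potential $W$ in its two standard forms [9]:

$$\hat W(\psi)=\max_{b\in B(W)}\langle b,\psi\rangle=\int_{-\infty}^{\infty}W(\{p:\psi(p)>\theta\})\,d\theta. \tag{1}$$

It is convex, nonnegative, Lipschitz, and unchanged when a constant is added to $\psi$.

### 2.1 Flow Interpretation of a Round

Consider a capacitated directed graph on $c$ and any number of auxiliary nodes. Its *cut function* at $S\subseteq c$ is the least capacity entering a node set $S'$ with $S'\cap c=S$. In a *round* we choose for every clique a graph whose cut function is at most the residual potential. We then add any flow in the union of these graphs that keeps the terminal edges within their bounds.

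A *plan* for $c$ assigns an amount $f_{pq}\ge0$ to every ordered pair of its pixels. Its arcs are the pairs with $f_{pq}>0$. We write

$$\partial f=\sum_{p,q}f_{pq}(\chi_q-\chi_p),\qquad \mathrm{in}_f(S)=\sum_{p\notin S,\,q\in S}f_{pq},\qquad \mathrm{cut}_f(S)=\mathrm{in}_f(S)+\mathrm{in}_f(c\setminus S).$$

The plan is *safe* at $x_c$ if $\mathrm{in}_f\le W_c-x_c$. In that case $x_c+\partial f'\in B(W_c)$ whenever $0\le f'\le f$, so the pushes of a safe plan can be made in any order. We call a plan *short* if it has at most $5|c|$ arcs, each going from a pixel with $\partial f<0$ to a pixel with $\partial f>0$.

**Lemma 1.** *Let a flow use $e$ arcs on $c$ and some auxiliary nodes. Suppose it is conserved at the auxiliary nodes and delivers the net amount $z(p)$ to each $p\in c$. Then there is a plan $f$ with $\partial f=z$ and at most $e+|c|$ arcs, all from $\{z<0\}$ to $\{z>0\}$, with the following property. For every node set $S'$ with $S'\cap c=S$, $\mathrm{in}_f(S)$ is at most the flow entering $S'$, and $\mathrm{cut}_f(S)$ is at most the flow entering or leaving $S'$.*

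*Proof.* Decompose the flow into cycles and at most $e+|c|$ paths from $\{z<0\}$ to $\{z>0\}$. Discard the cycles, and replace each path by an arc joining its ends. If this arc enters or leaves $S$, then the path enters or leaves $S'$ respectively. ∎

A plan is itself a graph. So a round leads from a feasible flow $x$ to a feasible flow $x'$ exactly when every clique has a plan that is safe at $x_c$ and has $\partial f=x'_c-x_c$. Rounds can also be reversed. For such a plan,

$$W_c(S)-x'_c(S)\ \ge\ \mathrm{in}_f(S)-\partial f(S)=\mathrm{in}_f(c\setminus S),$$

so the reversed plan is safe at $x'_c$.

The duals of our problems involve weights $w_S\ge0$ on the constraints $S\subseteq c$. For a fixed potential $W$, put

$$h_w=\sum_Sw_S\chi_S,\qquad d_w(p,q)=\sum_Sw_S|\chi_S(p)-\chi_S(q)|,\qquad \mathrm{cost}(w)=\sum_Sw_SW(S).$$

Then $d_w$ is a pseudometric on $c$, and $\hat W(h_w)\le\mathrm{cost}(w)$. The next lemma gives two consequences of the graph approximation of [5].

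**Lemma 2.** *Let $W$ be a potential on $c$.*

*(a) If $\alpha\ge 0$ and $\psi(q)-\psi(p)\le\alpha\sum_{S:\,q\in S,\,p\notin S}w_S$ for all $p,q$, then $\hat W(\psi)\le\frac14\alpha k^2\,\mathrm{cost}(w)$.*

*(b) For every $z\in B(W)$ there is a short plan $f$ with $\partial f=z$ and $\mathrm{in}_f\le k^2W$.*

*Proof.* Let $r_{pq}$ be the minimum of $W$ over sets that contain $q$ but not $p$, attained at $S_{pq}$. This is the residual capacity of the path fragment from $p$ to $q$. Every nonempty proper subset $S$ equals $\bigcup_{q\in S}\bigcap_{p\notin S}S_{pq}$. A nonnegative submodular function is subadditive under both unions and intersections, so $W\le\mathrm{in}_r$. Also $\mathrm{in}_r\le\frac14k^2W$, since at most $k^2/4$ pairs enter $S$ and each has $r_{pq}\le W(S)$.

(a) By (1),

$$\hat W(\psi)\le\sum_{p,q}r_{pq}\,(\psi(q)-\psi(p))^+\le\alpha\sum_Sw_S\,\mathrm{in}_r(S)\le\tfrac14\alpha k^2\,\mathrm{cost}(w).$$

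(b) Since $z(S)\le\mathrm{in}_r(S)$ for all $S$, Gale's theorem [10] gives a plan $f\le r$ with $\partial f=z$. Among plans supported on $\{r>0\}$ with $\partial f=z$, take a basic solution minimizing $\sum f_{pq}/r_{pq}$. It has fewer than $|c|$ arcs, and the minimum is at most $k^2$. Hence $\mathrm{in}_f(S)\le k^2W(S)$. Now apply Lemma 1. ∎

### 2.2 An Inequality for the Dual

We will need to know how much $\hat W(h_w)$ can grow when a Lipschitz function is added to $h_w$. Put

$$\sigma=\frac1{35\sqrt{\ln k}},$$

and let $\gamma$ be a centred Gaussian variable of variance $\sigma^2$ conditioned on $|\gamma|\le\frac18$.

**Lemma 3.** *Let $W$ be a potential on $c$, let $\mu\ge0$ be weights, and suppose $|\varphi(p)-\varphi(q)|\le d_\mu(p,q)$ for all $p,q\in c$. Then*

$$\mathbb E\,\hat W(h_\mu+\gamma\varphi)\le2\,\mathrm{cost}(\mu).$$

The closest result we know is Razborov's linear upper bound on submodular complexity measures [11], which concerns Boolean functions of the sets $S$. Our proof is different. We let the weights fluctuate as martingales until at most one survives, and flatten $\varphi$ at the same time. The fluctuation raises the expected value of $\hat W$ by more than the flattening can lower it. The comparison of the two effects follows the Gaussian interpolation proof of the Sudakov–Fernique inequality [12], and the use of random weights is in the spirit of stochastic localization [13].

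*Proof.* **Step 1: smoothing.** Fix $\eta>0$. Convolving $\hat W$ with a smooth probability density of small support gives a smooth function $\Phi$ with bounded gradient and $|\Phi-\hat W|\le\eta$.

By the integral in (1), $\hat W(\psi\vee\psi')+\hat W(\psi\wedge\psi')\le\hat W(\psi)+\hat W(\psi')$. The function $\Phi$ inherits this inequality, so $a_{pq}=-\partial_p\partial_q\Phi\ge0$ for $p\ne q$. It also inherits invariance under adding constants, so the rows of its Hessian sum to zero. At every point, the Hessian of $\Phi$ is therefore the Laplacian form

$$Q(v,v')=\sum_{\{p,q\}}a_{pq}\,(v(p)-v(q))\,(v'(p)-v'(q)). \tag{2}$$

**Step 2: random weights.** Let the $w_S(\tau)$, for time $\tau\ge0$, be independent Feller diffusions driven by Brownian motions $Z_S$:

$$dw_S=\sqrt{w_S}\,dZ_S,\qquad w_S(0)=\mu_S.$$

Each is a continuous nonnegative martingale, absorbed at $0$, with $\Pr(w_S(T)>0)=1-e^{-2\mu_S/T}$ [14, Ch. XI]. Put $K=4\ln k$. Let $\zeta$ be the first time at which some pair with $d_\mu(p,q)>0$ satisfies

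$$d_{w(\tau)}(p,q)=\tfrac12d_\mu(p,q)-K\tau. \tag{3}$$

Up to time $\zeta$, all pairs satisfy $d_\mu\le2d_w+2K\tau$. We claim that for every $S$,

$$\mathbb E[\,w_S(\zeta);\ \zeta<\infty\,]\le\tfrac12k^{-2}\mu_S. \tag{4}$$

Fix a pair with $d=d_\mu(p,q)>0$. The process $X=d_{w(\tau)}(p,q)$ is a martingale with quadratic variation $X\,d\tau$. For $\tau\le d/(2K)$, define

$$Y=\exp\left(-\frac{2X}{d/K-\tau}\right).$$

By Itô's formula $Y$ has zero drift, and its covariation with $w_S$ is nonincreasing. So $w_SY$ is a nonnegative supermartingale, and it starts at $\mu_Se^{-2K}$.

If this pair satisfies (3) at time $\zeta$, then $\zeta\le d/(2K)$, and $Y\ge e^{-K}$ at that time. By optional stopping, the pair contributes at most $\mu_Se^{-K}=\mu_Sk^{-4}$ to the left side of (4). Summing over pairs proves (4).

**Step 3: flattening $\varphi$.** Fix $\tau_0>0$ and write $\vartheta=\tau+\tau_0$. Define $u=u(\tau,w)\in\mathbb R^c$ by

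$$u(p)=-\vartheta\ln\sum_{q\in c}\exp\left(-\frac{\varphi(q)+4d_w(p,q)}{\vartheta}\right).$$

This is a soft version of the usual Lipschitz extension formula. The term $q=p$ shows that $u\le\varphi$. Since $\varphi$ is Lipschitz for $d_\mu$, also $u(0,\mu)\ge\varphi-\tau_0\ln k$. The triangle inequality gives

$$|u(p)-u(q)|\le4d_w(p,q). \tag{5}$$

Fix $p$. Let $\pi$ be the distribution on $q$ proportional to the terms of the sum, and let $H\in[0,\ln k]$ be its entropy. Let $\pi_S$ be the probability that $S$ separates $q$ from $p$. Writing $\partial_S$ for $\partial/\partial w_S$, we have

$$u(p)=\mathbb E_\pi[\varphi(q)+4d_w(p,q)]-\vartheta H,\qquad \partial_\tau u(p)=-H,$$

$$\partial_Su(p)=4\pi_S\in[0,4],\qquad \partial_S^2u(p)=-\frac{16}{\vartheta}\pi_S(1-\pi_S).$$

Up to time $\zeta$ we have $\varphi(q)\ge\varphi(p)-2d_w(p,q)-2K\tau$. Substituting this in the first identity and using $u(p)\le\varphi(p)$ gives

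$$\sum_Sw_S\pi_S=\mathbb E_\pi d_w(p,q)\le K\tau+\tfrac12\vartheta\ln k\le\tfrac92\vartheta\ln k.$$

Hence the drift $D=\partial_\tau u+\frac12\sum_Sw_S\partial_S^2u$ satisfies

$$-37\ln k\le D(p)\le0\qquad\text{for all }p,\text{ up to time }\zeta. \tag{6}$$

**Step 4: a submartingale.** Put $\psi=h_w+\gamma u(\tau,w)$ and $F(\tau,w)=\mathbb E_\gamma\Phi(\psi)$. The drift of $F(\tau,w(\tau))$ is

$$\mathbb E_\gamma\Big[\gamma\langle\nabla\Phi(\psi),D\rangle+\tfrac12\sum_Sw_S\,Q(v_S,v_S)\Big],\qquad v_S=\chi_S+\gamma\,\partial_Su, \tag{7}$$

where $Q$ is taken at $\psi$. Let $M=\mathbb E_\gamma\sum_{\{p,q\}}a_{pq}\,d_w(p,q)\ge0$.

If $S$ separates $p$ from $q$, then $|v_S(p)-v_S(q)|\ge1-4|\gamma|\ge\frac12$. By (2), the second term of (7) is at least $M/8$.

For the first term, let $\rho$ be the density of $\gamma$ on $[-\frac18,\frac18]$, and put $\kappa(\gamma)=\sigma^2(1-\rho(\frac18)/\rho(\gamma))$. Then $0\le\kappa\le\sigma^2$ and $(\kappa\rho)'=-\gamma\rho$, and $\kappa$ vanishes at both ends of the interval. Integration by parts in $\gamma$ gives

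$$\mathbb E_\gamma[\gamma\langle\nabla\Phi(\psi),D\rangle]=\mathbb E_\gamma[\kappa(\gamma)\,Q(u,D)].$$

By (2), (5) and (6), this is at least $-4\cdot37\,\sigma^2(\ln k)\,M=-\frac{148}{1225}M\ge-M/8$.

So the drift (7) is nonnegative up to time $\zeta$. The derivatives $\partial_SF$ are bounded, so the stochastic integral in Itô's formula is a martingale. For every $T$, therefore,

$$F(0,\mu)\le\mathbb E\,F\big(\zeta\wedge T,\,w(\zeta\wedge T)\big). \tag{8}$$

**Step 5: the final value.** By (5) and $|\gamma|\le\frac18$, the function $\psi$ always satisfies the hypothesis of Lemma 2(a) with $\alpha=\frac32$. Thus $F\le\eta+k^2\,\mathrm{cost}(w)$. By (4), the event $\zeta\le T$ contributes at most $\frac12\mathrm{cost}(\mu)$ to (8), apart from the term $\eta$.

Suppose at most one weight $w_S$ is nonzero. Then (5) shows that $\psi$ is a constant plus $\chi_S$ times a number in $[0,\frac32w_S]$, so $F\le\eta+\frac32\mathrm{cost}(w)$. Since the weights are martingales, this case at time $T$ contributes at most $\frac32\mathrm{cost}(\mu)$.

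In the remaining case at least two weights are nonzero at time $T$. By independence, it contributes at most

$$k^2\sum_S\mu_SW(S)\,\Pr\big(w_{S'}(T)>0\text{ for some }S'\ne S\big),$$

which tends to $0$ as $T\to\infty$.

Hence $F(0,\mu)\le\eta+2\,\mathrm{cost}(\mu)$. Letting $\eta$ and $\tau_0$ tend to $0$ completes the proof. ∎

Put $J=\lceil2\log_2k\rceil$.

**Lemma 4.** *Under the hypotheses of Lemma 3, for $1\le j\le J$ and $\varepsilon_j=\sigma\sqrt j$,*

$$\hat W(h_\mu+\varepsilon_j\varphi)\le2^{j+5}\,\mathrm{cost}(\mu).$$

*Proof.* Since $j\le3\log_2k$, we have $\sigma(\sqrt j+1)\le2\sigma\sqrt j<\frac18$. Therefore

$$\Pr(\gamma\ge\varepsilon_j)\ge(2\pi)^{-1/2}e^{-(\sqrt j+1)^2/2}\ge2^{-j-4}.$$

The last step uses $(\sqrt j+1)^2/2\le j\ln2+1.8$.

The function $g(\varepsilon)=\hat W(h_\mu+\varepsilon\varphi)$ is nonnegative. By Lemma 3, some $\varepsilon\ge\varepsilon_j$ has $g(\varepsilon)\le2^{j+5}\mathrm{cost}(\mu)$. Also $g(0)\le\mathrm{cost}(\mu)$. Convexity of $g$ gives the bound at $\varepsilon_j$. ∎

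### 2.3 Plan Construction and the Decomposition Theorem

Put $\beta_j=\lceil288/\varepsilon_j\rceil$. For $j\le J$ this is $O\big(\sqrt{(\log k)/j}\,\big)$.

**Lemma 5.** *Let $W$ be a potential on $c$, let $z\in B(W)$, and put $W'=W-z$. For $1\le j\le J$ there is a short plan $f$ with*

$$\partial f=z,\qquad\mathrm{cut}_f\le\beta_j\,(2^jW+W').$$

*Proof.* Let $U=(2^{j+5}W+W')/\varepsilon_j$, and consider the linear system

$$f\ge0,\qquad\partial f=z,\qquad\mathrm{cut}_f\le U.$$

If it is infeasible, Farkas' lemma gives weights $\mu\ge0$ and a function $\varphi$ with $|\varphi(p)-\varphi(q)|\le d_\mu(p,q)$ and $\langle z,\varphi\rangle>\sum_S\mu_SU(S)$. But (1), Lemma 4 and $-z\le W'$ give

$$\varepsilon_j\langle z,\varphi\rangle=\langle z,h_\mu+\varepsilon_j\varphi\rangle-\sum_S\mu_Sz(S)\le\sum_S\mu_S\big(2^{j+5}W(S)+W'(S)\big),$$

a contradiction. So a solution $f$ exists.

It remains to make the plan short. By Batson, Spielman and Srivastava [15], every weighted undirected graph on $|c|$ nodes has a reweighted subgraph with at most $4|c|$ edges in which each cut is between 1 and 9 times its original weight. Apply this to the undirected graph underlying $f$.

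Each cut $S$ of the subgraph has weight at least $\mathrm{cut}_f(S)\ge z(S)$ and at most $9U(S)$. By Gale's theorem the subgraph carries a flow with net deliveries $z$, and we may assume that it uses each edge in one direction only. Lemma 1 turns this flow into a short plan whose function $\mathrm{cut}$ is at most $9U\le\beta_j(2^jW+W')$. ∎

**Theorem 1.** *In a flow graph with submodular potentials on cliques of order at most $k$, any feasible flow $x$ can be changed into any feasible flow $y$ in $O(\log k)$ rounds. Each round adds a positive multiple of $y-x$, and all its plans are short.*

*Proof.* We move along the segment $x+\theta(y-x)$, $0\le\theta\le1$, all of whose points are feasible flows. Every clique uses the same sequence of values of $\theta$, so we only have to supply safe plans for one clique $c$.

Put $W=W_c-x_c$ and $z=y_c-x_c\in B(W)$, and let $W'=W-z$. The residual potential at $\theta$ is $(1-\theta)W+\theta W'$.

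The first round goes from $\theta=0$ to $\theta=2^{-J}\le k^{-2}$. It uses $2^{-J}$ times the plan of Lemma 2(b), which is safe.

For $j=J-1,\dots,1$, we then go from $\theta=2^{-j-1}$ to $\theta=2^{-j}$. Throughout this interval,

$$(1-\theta)W+\theta W'\ \ge\ 2^{-j-1}(2^jW+W').$$

Hence $2^{-j-1}/\beta_j$ times the plan of Lemma 5 is safe at every point of the interval. Using it $\beta_j$ times crosses the interval.

We reach the midpoint $\theta=\frac12$ after

$$1+\sum_{j=1}^{J-1}\beta_j=O\Big(\sqrt{\log k}\,\sum_{j\le J}j^{-1/2}\Big)=O(\log k)$$

rounds. The same construction leads from $y$ to the midpoint, and reversing its rounds completes the sequence. ∎

An *augmentation* pushes a positive amount along an $s$–$t$ path or a cycle made of path fragments and terminal edges, without repeating a pixel. It may cross a gadget more than once, and it need not saturate anything.

**Corollary 1.** *(a) Every feasible flow is reached from zero by $O(N\log k)$ augmentations, with all intermediate flows feasible and every $x_c(p)$ changing monotonically.*

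*(b) Any two bases of a submodular function on $k$ elements are joined inside the base polytope by $O(k\log k)$ exchanges $b\mapsto b+\delta(\chi_q-\chi_p)$, with every coordinate changing monotonically.*

*Proof.* (a) Apply Theorem 1 with $x=0$. In each round, the plans and the increments on the terminal edges form an ordinary flow on at most $6N$ arcs. It decomposes into at most $6N$ $s$–$t$ paths and cycles. Every partial sum is feasible because the plans are safe. Monotonicity holds because the plans are short.

(b) Subtracting the first base from the function gives a potential. Apply the construction of Theorem 1 to this one clique, and push the arcs of its plans one at a time. ∎

The edge count potentials used in the experiments of [1] do not change when the two labels are exchanged. For submodular potentials with this symmetry, a single round already carries much of the flow.

**Corollary 2.** *Suppose $W_c(S)=W_c(c\setminus S)$ for all $c$ and $S$. For every feasible flow $y$, one round from zero carries $y/(4\beta_1)$, which is a fraction $\Omega(1/\sqrt{\log k})$ of $y$.*

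*Proof.* We have $-y_c(S)=y_c(c\setminus S)\le W_c(S)$, so $W_c-y_c\le2W_c$. Lemma 5 with $j=1$ gives a plan with $\partial f=y_c$ and $\mathrm{cut}_f\le4\beta_1W_c$. ∎

## 3 Lower Bound and Discussion

Our examples use the rank of submatrices, an idea introduced by Razborov [16] for lower bounds on monotone formulas. Let $M$ be a nonsingular real $r\times r$ matrix with row set $A$ and column set $B$. Take the disjoint union of $A$ and $B$ as the only clique, and put

$$W(S)=\operatorname{rank}M[A\setminus S,\ B\cap S].$$

Index the columns of the matrix $[\,I\mid M\,]$ by $A\cup B$. Then $W(S)$ is the rank of the columns in $S$ minus $|S\cap A|$, so $W$ is a potential.

Give each pixel of $A$ a unit edge from $s$, and each pixel of $B$ a unit edge to $t$. The columns in $B$ are independent, so $\chi_B-\chi_A$ is a feasible flow. The max flow value is therefore $r$.

**Lemma 6.** *Let $x$ be a feasible flow of value $v$ in this graph, and let $f$ be safe at $x$. For all $X\subseteq A$ and $Y\subseteq B$,*

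$$\sum_{p\in X,\,q\in Y}f_{pq}\le\operatorname{rank}M[X,Y]+v.$$

*Proof.* These arcs all enter $S=(A\setminus X)\cup Y$, and $W(S)=\operatorname{rank}M[X,Y]$. Since $x\le0$ on $A$ and $x\ge0$ on $B$, we have $-x(S)\le-x(A)=v$. ∎

A round increases the value by $\partial f(B)$, which is at most the total amount on arcs from $A$ to $B$. So progress is slow if $M$ is covered by few submatrices of low rank.

For example, index rows and columns by the nonempty subsets of an $\ell$-element set. Let an entry be 1 when the two subsets meet, and 0 otherwise. By inclusion–exclusion, $M=ZDZ^{\mathsf T}$, where $Z$ is the unitriangular inclusion matrix and $D$ is diagonal with entries $\pm1$. Thus $M$ is nonsingular.

Its nonzero entries are covered by $\ell$ submatrices of rank one, and at $v=0$ a zero entry carries nothing. The first round therefore carries at most $\ell$ of the $2^\ell-1$ units. This shows that one round fails already at order 6, and that Corollary 2 is false without symmetry.

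### 3.1 A Gadget that Needs Ω(log k) Rounds

To keep progress slow over many rounds, the zero entries must be covered as well. We adapt the construction of matrices from polynomials used by Pitassi and Robere [17], which builds on Sherstov's pattern matrices [18]. We start from equations of which every assignment violates a constant fraction. This is what limits the growth to a constant factor per round.

For $z\in\{\pm1\}^\nu$ and $I\subseteq[\nu]$, write $z^I=\prod_{i\in I}z_i$. We use the following theorem of Grigoriev [19] and Schoenebeck [20].

*There is $\delta>0$ such that for every large $\nu$ there are a nonempty system of equations $z^{T_e}=b_e$ $(e=1,\dots,\ell)$, with $|T_e|=3$ and $b_e=\pm1$, and a function $\omega:2^{[\nu]}\to\mathbb R$, such that:*

1. *every $z\in\{\pm1\}^\nu$ violates at least $\ell/4$ of the equations;*
2. *$\omega(\emptyset)=1$, and $\omega(I\triangle T_e)=b_e\,\omega(I)$ for all $e$ and all $I$ with $|I|\le\delta\nu$.*

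Here $\omega(I)$ is the pseudo-expectation of $z^I$, set to zero above the degree bound.

**Theorem 2.** *There is a constant $\alpha>0$ with the following property. For every large $k$ there is a flow graph with unit terminal capacities and one clique of order at most $k$, carrying an integer valued submodular potential, in which any sequence of at most $\alpha\log k$ rounds from zero reaches at most a fraction $k^{-\alpha}$ of the max flow value.*

*Proof.* Fix an integer $\lambda\ge3$ with $\lambda^\delta\ge8$, and put $\nu=\lfloor\log_\lambda(k/2)\rfloor$. Take the system above and define

$$P(z)=\sum_{I\subseteq[\nu]}\omega(I)\,z^{[\nu]\setminus I}.$$

Let $O$ be the all-ones matrix of size $\lambda\times\lambda$, and let $G=O-2\,\mathrm{Id}$, which has entries $\pm1$. For a multilinear polynomial $R$, define a matrix indexed by $p,q\in[\lambda]^\nu$ by

$$M_R(p,q)=R\big(G(p_1,q_1),\dots,G(p_\nu,q_\nu)\big).$$

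A monomial $z^I$ gives a tensor product with factor $G$ in the positions of $I$ and factor $O$ elsewhere. Its rank is at most $\lambda^{|I|}$.

On the subspace $(\mathbf 1^\perp)^{\otimes\nu}$, every tensor product with a factor $O$ vanishes. There $M_P$ acts as $(-2)^\nu$ times the identity. Hence

$$r=\operatorname{rank}M_P\ge(\lambda-1)^\nu.$$

Next let $P_e$ be the multilinear form of $(z^{T_e}-b_e)P/(-2b_e)$. It agrees with $P$ at every $z$ that violates equation $e$. Its coefficient of $z^{[\nu]\setminus I}$ is a multiple of $\omega(I\triangle T_e)-b_e\omega(I)$, so by property 2 its degree is less than $(1-\delta)\nu$. Therefore

$$\operatorname{rank}M_{P_e}\le r_0:=2^\nu\lambda^{(1-\delta)\nu},\qquad\text{and}\qquad r/r_0\ge(\lambda^\delta/4)^\nu\ge2^\nu.$$

Choose an equation $e$, and fix values $(p_i,q_i)$ for $i\in T_e$ whose images under $G$ violate it. This defines a submatrix of $M_P$, which we call a *block*. On this block $M_P$ equals $M_{P_e}$, so the block has rank at most $r_0$. There are at most $\ell\lambda^6$ blocks, counted with multiplicity. By property 1, each entry lies in at least $\ell/4$ of them.

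Let $M$ be a nonsingular $r\times r$ submatrix of $M_P$, and use its flow graph. The clique has order $2r\le2\lambda^\nu\le k$. Sum Lemma 6 over the blocks, restricted to $M$. A round that starts at value $v$ increases the value by at most

$$\sum_{p\in A,\,q\in B}f_{pq}\le\frac4\ell\cdot\ell\lambda^6(r_0+v)=4\lambda^6(r_0+v).$$

So $r_0+v$ grows by a factor of at most $1+4\lambda^6$ per round. After $i$ rounds from zero,

$$v/r\le2^{-\nu}(1+4\lambda^6)^i.$$

Since $\lambda$ is a constant and $\nu=\Theta(\log k)$, the theorem follows. ∎

### 3.2 Discussion

The two bounds describe the same effect. Flow already sent creates slack in the constraints that block further flow. In the gadget of Theorem 2 the flow can grow only geometrically, from a polynomially small start. Theorem 1 shows that geometric growth is always possible on average. The doublings near the midpoint may take $O(\sqrt{\log k})$ rounds each, but the $O(\log k)$ doublings together take only $O(\log k)$ rounds.

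Given the target flow, the plans are obtained from $O(\log k)$ linear programs per clique, each with $2^{O(k)}$ constraints, followed by sparsification. As in [1], the work per clique is exponential in $k$.

Theorem 2 is a lower bound on rounds, not on augmentations. For augmentations we know only the bound $\Omega(N)$. To see it, take disjoint cliques and a flow in which no nonempty proper subset of a clique has total effective flow zero. The pushed pairs must then connect each clique, which takes $|c|-1$ paths. Corollary 1(a) is thus optimal up to the factor $\log k$.

## 4 Conclusions

A gadget of order $k$ has exponentially many constraints and need not be equivalent to any graph. Nevertheless, every flow through a network of submodular gadgets is a sequence of $O(\log k)$ sparse ordinary flows, and in the worst case this many are needed.

Three questions remain open. The first is whether $O(N)$ augmentations always suffice, which by Theorem 2 would require more than counting the rounds. The second is whether some max flow can be reached within the bound of Corollary 1(a) by paths alone, without cycles. The third is whether good graphs for the rounds can be found efficiently without first knowing the target flow.
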